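\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\alg}{\mathsf{ALG}}
\newcommand{\opt}{\mathsf{OPT}}
\newcommand{\cost}{\mathrm{cost}}

\title{Making Online Load Balancing on Related Machines\\ Universally Truthful at Constant Loss}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In online load balancing on related machines, each arriving job must be placed at once on one of $m$ machines of different speeds. When speeds and job sizes are held by selfish agents, the schedule must also be supported by truthful payments. Li, Li and Wu [AAMAS 2019] asked whether both sides can be made truthful with a non-trivial competitive ratio. The best known mechanism is truthful only in expectation, with ratio $O(\log m)$ for the makespan and polynomial in $m$ for the $\ell_2$-norm.

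We show that randomized truthful mechanisms are within a constant factor of the best online algorithms, for every monotone symmetric norm of the machines' running times. Our first black-box reduction turns any $\rho$-competitive algorithm into a mechanism that is universally truthful for machines and $O(\rho)$-competitive in expectation. It allows the load of a set of jobs to be any monotone subadditive function, and thus covers temporary jobs, vector jobs and weighted completion time. Our second reduction applies to additive loads, and is universally truthful for both machines and jobs with the same guarantee. As in the model of Li, Li and Wu, it may run a machine at an announced speed below the reported one. In particular, we obtain two-sided truthful mechanisms with ratio $O(1)$ for every $\ell_q$-norm and $O(\sqrt{\log m})$ for every monotone symmetric norm.
\end{abstract}

\section{Introduction}\label{sec:intro}

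An instance of online load balancing consists of $m$ machines with speeds $s_1,\dots,s_m$ and a sequence of jobs with sizes $p_1,\dots,p_n$. Job $j$ takes time $p_j/s_i$ on machine $i$, and it must be assigned before the next job is seen. The goal is to minimize a norm of the machines' running times. Constant competitive ratios are known for the makespan~\cite{AAFPW} and for all $\ell_q$-norms~\cite{IKPS}. For general symmetric norms, Chen, Im and Sirri~\cite{CIS} recently proved an upper bound of $O(\sqrt{\log m})$ and a super-constant lower bound. There are also algorithms for jobs that depart~\cite{AKPPW} and for jobs that use several resources~\cite{IKPS}.

The problem has two standard game-theoretic versions. In one, the speed of a machine is known only to its owner. Truthful payments then exist exactly when the algorithm is \emph{monotone}, i.e., reporting a higher speed never lowers the workload of a machine~\cite{AT}. In the other, the size of a job is known only to its owner, who wants the job finished early and cheaply. For this version, Feldman, Fiat and Roytman~\cite{FFR} gave posted prices that are $O(1)$-competitive for the makespan.

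Li, Li and Wu~\cite{LLW} combined the two versions and asked for a truthful mechanism with ratio $o(m)$. They approached the question through \emph{well-behaved} schedules, in which faster machines receive more work, and obtained truthfulness for two machines and for unit jobs. Wang, Xu and Zhang~\cite{WXZ} later gave mechanisms that are truthful in expectation for both sides. Their ratios are $O(\log m)$ for the makespan and $\tilde O(m^{\frac1q(1-\frac1q)})$ for the $\ell_q$-norm. To our knowledge, these are the best published bounds even when only the machines are selfish.

\subsection{From Algorithms to Mechanisms}

Behind these results lies a more general question: does truthfulness make online load balancing harder at all? Ideally, one would take any online algorithm and make it truthful without looking inside it. Auletta et al.~\cite{ADPP} gave such a translation for the makespan on two machines.

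With many machines, the obstacle is that an online algorithm may react arbitrarily to a change in one speed. A single job is placed differently, and every later decision can change as a result. The mechanism cannot repair the schedule afterwards, and it must be monotone whenever the sequence ends.

\subsection{Our Results}

We give such a translation for any number of machines and a broad class of objectives. A machine of speed $s_i$ that receives a set $X_i$ of jobs has running time $c(X_i)/s_i$, where $c$ is a monotone subadditive \emph{load function}. The cost of a schedule is a monotone symmetric norm of the running times. The classic problem has the \emph{additive} load $c(X)=\sum_{j\in X}p_j$.

A randomized mechanism is \emph{universally truthful} if it is truthful for every outcome of its coins. Competitive ratios are in expectation, against an oblivious adversary. All hidden constants are absolute. We first consider selfish machines and public jobs.

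\begin{theorem}[Selfish Machines]\label{th:machines}
Fix a monotone subadditive load function and a monotone symmetric norm. Let $A$ be a possibly randomized online algorithm that is $\rho$-competitive on every set of at most $m$ related machines. Then there is a randomized online mechanism for $m$ machines that is universally truthful for machines and $O(\rho)$-competitive. For every outcome of its coins, a machine that raises its reported speed keeps all of its jobs.
\end{theorem}

For additive loads we can handle selfish jobs as well. Here we use the model of~\cite{LLW}, in which the mechanism announces the speed at which each machine will run before any job arrives.

\begin{theorem}[Selfish Machines and Jobs]\label{th:both}
Suppose the load is additive, fix a monotone symmetric norm, and let $A$ be as in Theorem~\ref{th:machines}. Then there is a randomized online mechanism that is universally truthful for both machines and jobs and $O(\rho)$-competitive. Its announced speeds are at most the reported speeds, its cost is measured at the announced speeds, and it charges jobs by dynamic posted prices.
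\end{theorem}

Both mechanisms compute their schedule by running $O(\log m)$ copies of $A$ as a black box. Thus, for each norm, the best truthful ratio and the best online ratio on at most $m$ machines agree up to a constant factor. This holds even where the latter ratio is still unknown. Existing algorithms give the following bounds.

\begin{corollary}\label{cor:main}
There are universally truthful online mechanisms with the following expected ratios.
\begin{enumerate}
\item For selfish machines and jobs, with additive loads and announced speeds: $O(1)$ for the makespan and every $\ell_q$-norm, and $O(\sqrt{\log m})$ for every monotone symmetric norm. If only the machines are selfish, no machine needs to be slowed down.
\item For selfish machines: $O(1)$ for the peak load of temporary jobs, $O(\log d/\log\log d)$ for the makespan of $d$-dimensional vector jobs, and $O(1)$ for the total weighted completion time of jobs that arrive one by one at time $0$.
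\end{enumerate}
\end{corollary}

The constants are large and we have not optimized them. The mechanisms also leave some machines idle, so they do not offer the fairness between machines that is studied in~\cite{LLW}.

\paragraph{Our Technique.}
We build \emph{virtual machines} from the speeds of a random sample, run $A$ on them, and let machines outside the sample do the work. A working machine then has no influence on $A$. This fails for the fastest machine, which may be far faster than all others, so that its speed must affect the schedule.

We therefore run one copy of $A$ for each possible speed $u$ of the fastest machine. For each job, the copies are ranked by $\sqrt u$ times their current cost. The job follows the first copy that passes a one-sided eligibility test. The test yields monotonicity for any fixed ranking. The factor $\sqrt u$ ensures that the cost contributed by a copy decays geometrically as $u$ moves away from the true speed in either direction, however the ranking changes over time.

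For selfish jobs, larger jobs must go to faster machines. We show that any online schedule of additive jobs on our virtual machines can be tracked, at constant loss, by one that has this property and is also well-behaved. Well-behavior then gives monotonicity for a machine that moves to a faster virtual machine. This realizes the connection between well-behavior and truthfulness that was proposed in~\cite{LLW}.

Several ingredients come from earlier work. Using one set of agents to calibrate the mechanism for another is the idea of random sampling auctions~\cite{GHKSW}. Rounding speeds is standard for monotone algorithms~\cite{AAS,LLW}, and a fractional form of job-by-job monotonicity appears in~\cite{WXZ}. Our thinning of speed levels is a simple form of machine smoothing~\cite{IKPS}. Our tracking rules adapt Slow-Fit~\cite{AAFPW,AKPPW} and the invariant of~\cite{LLW}. The passage from size thresholds to prices follows~\cite{FFR,LLW,WXZ}.

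\subsection{Other Related Work}

\paragraph{Offline Mechanisms for Related Machines.}
Archer and Tardos~\cite{AT} gave the first constant approximation for the makespan that is truthful in expectation. Deterministic truthful approximation schemes are known for the makespan~\cite{CK} and for a class of objectives that includes the $\ell_q$-norms~\cite{ELS}. These results need all jobs in advance.

\paragraph{Black-Box Reductions.}
Auletta et al.~\cite{ADPP} showed that, in their deterministic setting, online algorithms cannot in general be made truthful at a loss of $1+\epsilon$. Thielen and Krumke~\cite{TK} built monotone algorithms for precedence constraints from algorithms for identical machines and for a single machine. Chawla, Immorlica and Lucier~\cite{CIL} ruled out efficient constant-loss reductions for the makespan under arbitrary feasibility constraints. Our setting differs from theirs in that machines are distinguished only by their speeds.

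\section{Preliminaries}

There are $m\ge2$ machines and jobs $1,\dots,n$ of positive sizes. We write $[k]=\{1,\dots,k\}$, $p(X)=\sum_{j\in X}p_j$ and $p_{\max}=\max_jp_j$. Logarithms have base $2$. The \emph{workload} of a machine with job set $X$ is $p(X)$.

The load function satisfies $c(\emptyset)=0$ and $c(X)\le c(X\cup Y)\le c(X)+c(Y)$. The value $c(X)$ is known once the jobs of $X$ have arrived. The norm $\|\cdot\|$ on $\mathbb R^m$ is monotone on non-negative vectors and invariant under permutations. We scale it so that $\|(1,0,\dots,0)\|=1$, and we pad shorter vectors with zeros. A schedule $\sigma=(X_i)_i$ of some of the jobs has
\[
\cost(\sigma)=\big\|(c(X_i)/s_i)_i\big\|.
\]
We write $\alg$ for the cost of the mechanism and $\opt$ for the offline optimum.

\paragraph{Selfish Agents.}
A machine maximizes its payment minus the ratio of its workload to its true speed. A selfish job minimizes its completion time plus its charge. A mechanism is truthful for an agent if the true report is optimal whenever the other reports are fixed and taken at face value.

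\paragraph{Mechanism.}
Machines report their speeds first. Each job then reports its size on arrival, and is immediately assigned and charged. Machines are paid at the end. In Section~\ref{sec:both}, the mechanism also announces a speed for each machine before the first job. Each machine processes its jobs in order of arrival at that speed.

\subsection{Monotone Schedules}

We use the following standard result.

\begin{lemma}[\cite{AT}]\label{lem:AT}
Fix all other reports, and let $L(x)$ be the workload of a machine that reports speed $1/x$. If $L$ is non-increasing and vanishes for large $x$, then the payment $xL(x)+\int_x^\infty L(y)\,dy$ makes truthful reporting optimal and gives the machine non-negative utility.
\end{lemma}

\subsection{Combining Schedules}

Removing jobs from a schedule does not increase its cost. Moreover, the union of several schedules on the same machines costs at most the sum of their costs. We also need to move schedules between sets of machines.

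\begin{lemma}\label{lem:merge}
Let $\sigma$ be a schedule on machines $a$ of speeds $x_a$. Move the jobs of each used machine $a$ to a machine $f(a)$, where the target machines $i$ have speeds $r_i$. If $\sum_{a:f(a)=i}x_a\le\kappa r_i$ for all $i$, then the new schedule costs at most $\kappa\cdot\cost(\sigma)$.
\end{lemma}
\begin{proof}
Let $y_a$ be the running time of $a$. By subadditivity, the running time of a used target $i$ is at most $\sum_{a:f(a)=i}x_ay_a/r_i\le\kappa\max_{a:f(a)=i}y_a$. For different $i$ these maxima are attained at different $a$. The claim follows because the norm is monotone and symmetric.
\end{proof}

Finally, we use the \emph{dominance principle} for symmetric norms~\cite{Bhatia}. If $x,y\ge0$ and, for every $k$, the $k$ largest entries of $x$ sum to at most the $k$ largest entries of $y$, then $\|x\|\le\|y\|$.

\section{Virtual Machines}\label{sec:virtual}

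This section describes the part that is common to both mechanisms.

\paragraph{Sampling.}
Before seeing any report, place each machine independently in one of four sets $S_1,S_2,H_1,H_2$, with probabilities $\frac16,\frac16,\frac13,\frac13$. For $b\in\{1,2\}$, \emph{side $b$} is $S_b\cup H_b$. We also fix the random string of $A$.

Round each reported speed down to a power of $2$, denoted by $r_i$. Order the machines by non-increasing $r_i$, breaking ties by index. The first machine is the \emph{leader}, and $t$ denotes its rounded speed. The side that does not contain the leader is \emph{active}.

\paragraph{Levels.}
For each $b$, take the rounded speeds of the machines in $S_b$, omitting the first machine of $S_b$. Group equal speeds into \emph{levels}, and discard every level that has fewer members than some faster level. What remains is the list $V_b$ of \emph{virtual machines}, sorted by non-increasing speed. Its level sizes are non-decreasing from fast to slow. Let $v_b$ be its highest speed, with $v_b=0$ if $V_b$ is empty. Note that $t\ge v_b$.

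\paragraph{Copies.}
Let $U_b$ be the set of powers $u$ of $2$ with $v_b\le u<mv_b$, so $|U_b|\le\lceil\log m\rceil$. Let $(u,V_b)$ consist of a \emph{top} virtual machine of speed $u$ followed by $V_b$, and let $\opt(u,V_b)$ be the optimum on these at most $m$ machines. For $u\in U_b$, the \emph{copy} $A^b_u$ is the execution of $A$ on $(u,V_b)$ with the entire job sequence. Its cost after job $j$ is $E^b_u(j)$, with $E^b_u(0)=0$. The following property is immediate.

\begin{quote}
\emph{Stability.} If a machine in $H_1\cup H_2$, or the first machine of $S_1$ or $S_2$, raises its report, then $V_1$, $V_2$ and all copies are unchanged.
\end{quote}

We measure the quality of the sample by two numbers. Let $K$ be the smallest positive integer such that, for every integer $q\ge1$ with $qK\le m$, each of the four sets has at least $q$ members among the first $qK$ machines. Let $D\ge0$ be the maximum of $|S_b\cap P|-|H_b\cap P|$ over both sides $b$ and all prefixes $P$ of the order, including the empty one.

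\begin{lemma}\label{lem:moments}
For any fixed reports, $\mathbb E[K^4]=O(1)$ and $\mathbb E[D^2]=O(1)$.
\end{lemma}
\begin{proof}
For an integer $z\ge12$, each set has on average at least $qz/6\ge2q$ members among the first $qz$ machines. The Chernoff bound gives $\Pr[K>z]\le4\sum_{q\ge1}e^{-qz/48}$.

As $P$ grows, $2^{|S_b\cap P|-|H_b\cap P|}$ is a martingale, since $\frac16\cdot2+\frac13\cdot\frac12+\frac12=1$. The maximal inequality gives $\Pr[D\ge z]\le2\cdot2^{-z}$. Both tails decay exponentially, uniformly in $m$.
\end{proof}

\begin{lemma}\label{lem:sample}
Under truthful reports, $\opt(t,V_b)\le8K\cdot\opt$ for both sides $b$. If $t\notin U_b$, then running all jobs on the leader at speed $t$ costs at most $16K\cdot\opt$.
\end{lemma}
\begin{proof}
First consider the virtual machines before any level is discarded. Give the top number $1$, and for $q\ge2$ give number $q$ to the virtual machine that comes from the $q$-th machine of $S_b$. Map the $k$-th real machine to number $\max\{1,\lfloor k/K\rfloor\}$. By the definition of $K$, this virtual machine exists and has at least the rounded speed of the real one. At most $2K$ machines have the same image, so Lemma~\ref{lem:merge} applies with $\kappa=4K$.

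Next, map each discarded level injectively to a largest faster level, which is retained. A retained machine of speed $x$ receives itself and at most one machine of each speed $x/2,x/4,\dots$. This loses another factor of $2$.

If $t\notin U_b$, then $t\ge mv_b$, so the total speed of $(t,V_b)$ is at most $2t$. Mapping all these machines to the leader proves the second claim.
\end{proof}

\section{Truthfulness for Machines}\label{sec:machines}

In this section we prove Theorem~\ref{th:machines}. We only need the virtual machines of side $1$, so we write $V,v,U,A_u,E_u$ for $V_1,v_1,U_1,A^1_u,E^1_u$.

\paragraph{Hosts.}
For each side $b$, define a partial map $h_b:V\to H_b$ as follows. The virtual machines of speed $x$ are dealt round-robin, in order of index, to the machines of $H_b$ with rounded speed at least $x$. If there is no such machine, $h_b$ is undefined on that level.

Now let $b$ be the active side and $\bar b$ the other side. The leader \emph{hosts} the top, every $a\in V$ with $h_b(a)$ undefined, and every $a\in V$ for which $h_{\bar b}(a)$ is the leader. Any other $a\in V$ is hosted by $h_b(a)$.

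\paragraph{Mechanism $\mathcal M_1$.}
If $t\notin U$, assign all jobs to the leader. Otherwise, give each arriving job $j$ to all copies. Copy $u$ \emph{proposes} the host of the virtual machine on which $A_u$ places $j$. It is \emph{eligible} if
\begin{enumerate}
\item[(i)] $u\le t$ and it proposes the leader; or
\item[(ii)] $u\ge t$ and $A_u$ does not place $j$ on the top.
\end{enumerate}
Copy $t$ is always eligible. Rank the copies by increasing $\sqrt u\cdot E_u(j)$, breaking ties by $u$. Job $j$ \emph{follows} the first eligible copy, i.e., it goes to the machine that this copy proposes.

\subsection{Monotonicity}

\begin{lemma}\label{lem:mono1}
For every outcome of the coins of $\mathcal M_1$, a machine that raises its report keeps all of its jobs.
\end{lemma}
\begin{proof}
Suppose machine $i$ receives job $j$ and then raises its report, so that $t$ becomes $t'\ge t$. Machine $i$ was the leader or belongs to $H_1\cup H_2$. By stability, the copies and their ranking are unchanged. If $t'\notin U$, then either $t\notin U$ or $t'>t$. In both cases $i$ is now the leader and receives all jobs. So assume $t,t'\in U$, and let $u^*$ be the copy that $j$ followed originally.

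An equality $h_b(a)=i$ survives the raise, because the set of machines to which the level of $a$ is dealt does not change. We use this in both of the following cases.

\emph{Case 1: $i$ is the leader after the raise.} We claim that $i$ still hosts everything it hosted before. If $i$ was already the leader, this holds because the active side and its map are unchanged. Otherwise $i$ hosted its virtual machines through the map of its own side. That side is now inactive, so $i$ keeps them as the leader.

Hence $u^*$ still proposes $i$. It is also still eligible. Indeed, if $u^*\le t'$, then (i) holds. If $u^*>t'$, then it was eligible by (ii), which continues to hold. Any copy that is now eligible and proposes another machine satisfies (ii) for $t'$, and hence for $t$. Such a copy was eligible before, so it is ranked after $u^*$. Thus $j$ goes to $i$.

\emph{Case 2: $i$ is not the leader after the raise.} The leader, $t$, the active side $b$ and the map $h_{\bar b}$ are unchanged, and the domain of $h_b$ can only grow. So the leader hosts nothing new, and no copy becomes eligible. Copy $u^*$ still satisfies (ii) and still proposes $i$. Thus $j$ goes to $i$.
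\end{proof}

\subsection{Competitive Ratio}

\begin{lemma}\label{lem:congestion}
The members of $V$ hosted by machine $i$ have total speed at most $4K\min\{r_i,v\}$.
\end{lemma}
\begin{proof}
Fix a level of speed $x$ and a side $b$. Suppose $k$ machines have rounded speed at least $x$, and $k'$ of them are in $H_b$. The level has at most $k$ members, and $k<K(k'+1)$ by the definition of $K$. If $k'=0$, the level has fewer than $K$ members. Otherwise $h_b$ gives each machine at most $\lceil k/k'\rceil\le2K$ of them. Hence every machine, including the leader, hosts at most $2K$ members of each level. The levels hosted by $i$ have distinct speeds that are powers of $2$ and at most $\min\{r_i,v\}$. Summing over them proves the lemma.
\end{proof}

\begin{lemma}\label{lem:cost1}
If $t\in U$, then $\alg\le30K\cdot E_t(n)$.
\end{lemma}
\begin{proof}
Let $\sigma_u$ be the schedule of $A_u$, restricted to the jobs that follow $u$. If there are any such jobs, let $j$ be the last one. Since copy $t$ was eligible for $j$,
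\begin{equation}\label{eq:rank}
\cost(\sigma_u)\le E_u(j)\le\sqrt{t/u}\cdot E_t(j)\le\sqrt{t/u}\cdot E_t(n).
\end{equation}

We move $\sigma_u$ to the real machines by Lemmas~\ref{lem:merge} and~\ref{lem:congestion}. If $u>t$, then $\sigma_u$ does not use the top, and we can take $\kappa=4K$. If $u=t$, we can take $\kappa=4K+1\le5K$. If $u<t$, then $\sigma_u$ uses only virtual machines hosted by the leader. Their total speed is at most $u+4Kv\le5Ku$, so we can take $\kappa=5Ku/t$.

In all cases, the jobs that follow $u$ cost at most $5K\min\{\sqrt{t/u},\sqrt{u/t}\}\,E_t(n)$ on the real machines. Therefore
\[
\alg\le5K\cdot E_t(n)\sum_{d\in\mathbb Z}2^{-|d|/2}\le30K\cdot E_t(n).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:machines}]
A machine whose rounded speed is below that of all other machines receives no job. Hence Lemmas~\ref{lem:AT} and~\ref{lem:mono1} give universal truthfulness.

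Condition on the four sets. If $t\in U$, then $\mathbb E[E_t(n)]\le\rho\cdot\opt(t,V)$. By Lemmas~\ref{lem:sample} and~\ref{lem:cost1}, whether or not $t\in U$, we have
\begin{equation}\label{eq:final}
\mathbb E[\alg\mid S_1,S_2,H_1,H_2]\le240K^2\rho\cdot\opt.
\end{equation}
Lemma~\ref{lem:moments} completes the proof.
\end{proof}

\section{Truthfulness for Jobs and Machines}\label{sec:both}

In this section the load is additive, and we prove Theorem~\ref{th:both}. In $\mathcal M_1$ a fast machine also hosts slow virtual machines, so a small job may run faster than a large one. We now let each machine of $H_b$ host at most one virtual machine. A machine that speeds up no longer keeps its jobs, and well-behavior is what protects its workload.

\subsection{Well-behaved Schedules}

A \emph{tracking rule} is an online algorithm with access to a \emph{reference schedule} $\sigma$ of the same jobs on the same machines. It learns the position of a job in $\sigma$ only after placing that job itself. Thus a job cannot influence its own placement through $\sigma$.

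\begin{lemma}\label{lem:track}
On machines $1,\dots,N$ of non-increasing speeds, there is a deterministic tracking rule whose schedule $\tau$ has the following properties.
\begin{enumerate}
\item[(a)] Given the past, the index of the machine chosen for job $j$ is non-increasing in $p_j$.
\item[(b)] At all times, $\cost(\tau)\le6\cdot\cost(\sigma)$.
\item[(c)] If $p_j$ is at most twice the size of some earlier job, then the cost of $\tau$ after job $j$ is at most $8$ times the cost of $\sigma$ before job $j$.
\end{enumerate}
\end{lemma}
\begin{proof}
Let $w_1\ge\dots\ge w_N$ be the current workloads of $\sigma$ in sorted order. Each $w_k$ is non-decreasing over time. We keep bins $0,\dots,N$ with contents $\ell_0,\dots,\ell_N$. Bin $k\ge1$ belongs to machine $k$, and bin $0$ belongs to machine $1$. A job of size $p$ goes to the bin with the largest index $k\ge1$ such that $\ell_k+p\le4w_k$, and to bin $0$ if there is none. This gives (a), and it keeps $\ell_k\le4w_k$ for $k\ge1$.

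We show by induction on the jobs that
\begin{equation}\label{eq:prefix}
\ell_0+\dots+\ell_{k-1}\le2(w_1+\dots+w_k)\qquad\text{for all }k\in[N].
\end{equation}
Let primes denote values after a job of size $p$ is added to both schedules. We prove the primed inequalities for $k=N,N-1,\dots,1$. For $k=N$, the right side is twice the total size. For $k<N$, there is nothing to prove if the job goes to a bin of index at least $k$. Otherwise there are two cases.

If $p\ge2w_k$, consider the machine that receives the job in $\sigma$ and the $k-1$ most loaded other machines. They show that $w'_1+\dots+w'_k\ge w_1+\dots+w_{k-1}+p$. So the right side of~\eqref{eq:prefix} grows by at least $2(p-w_k)\ge p$.

If $p<2w_k$, then $\ell_k>4w_k-p>2w_k$, because bin $k$ rejected the job. Only one workload of $\sigma$ changes, so $w'_{k+1}\le w_k$. Subtracting $\ell'_k\ge2w'_{k+1}$ from the primed inequality for $k+1$ gives the one for $k$.

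In particular $\ell_0\le2w_1$, so every machine $k$ has workload at most $6w_k$. Under the assumption of (c) we have $p\le2w_1$. Then $\ell'_0\le4w_1$ and $\ell'_k\le4w_k$ for $k\ge1$, so machine $k$ has new workload at most $8w_k$.

It remains to note that placing workload $w_k$ on machine $k$, for every $k$, costs at most $\cost(\sigma)$. Indeed, if a faster machine has less work than a slower one, exchanging their workloads increases neither the sum nor the maximum of their two running times. By the dominance principle, it does not increase the cost.
\end{proof}

We use well-behavior in the workload sense~\cite{ELS,LLW}: each machine has at least the workload of every strictly slower machine.

\begin{lemma}\label{lem:well}
On $V_b$ there is a deterministic tracking rule with the following properties.
\begin{enumerate}
\item[(a)] The past determines one \emph{current} machine in each level. Job $j$ goes to a current machine, whose speed is non-decreasing in $p_j$.
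\item[(b)] At all times, the schedule is well-behaved and costs at most $42\cdot\cost(\sigma)$.
\end{enumerate}
\end{lemma}
\begin{proof}
Number the levels $1,\dots,G$ from fast to slow, and let $x_g$ be the speed of level $g$. Let $\mu_g$ be the minimum workload in level $g$, with $\mu_0=\infty$ and $\mu_{G+1}=0$. The current machine of level $g$ is its first machine with workload $\mu_g$.

We simulate the schedule $\tau$ of Lemma~\ref{lem:track}. If $\tau$ puts a job of size $p$ in level $\lambda$, we use the current machine of the largest $g\le\lambda$ such that $\mu_g+p\le\mu_{g-1}$. The job is \emph{promoted} if $g<\lambda$. As $p$ grows, $\lambda$ does not increase and the tests become harder, which gives (a). The tests also keep every workload in level $g$ at most $\mu_{g-1}$, which gives well-behavior.

Now fix a time, and let $T=\cost(\tau)$. For a machine $a$ in level $g$, let $q_a$ be the size of its last job and $q'_a$ the size of its last promoted job, or $0$ if there is none. Let $y_a$ be the total size of its unpromoted jobs. When its last promoted job arrived, $a$ was current and level $g+1$ failed its test. So $a$ had workload below $\mu_{g+1}+q'_a$ just before that job. Hence its present workload $L_a$ satisfies
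\begin{equation}\label{eq:promote}
\mu_g\le L_a\le\mu_{g+1}+2q'_a+y_a
\qquad\text{and}\qquad L_a\le\mu_g+q_a.
\end{equation}

The vectors $(q_a/x_g)_a$ and $(q'_a/x_g)_a$ have norm at most $T$. To see this, note that the entries of each come from distinct jobs, none of which runs slower than in $\tau$. So any $k$ entries sum to at most the $k$ largest running times of $\tau$, and the dominance principle applies.

Let $z=(\mu_g/x_g)_a$. The vector $(\mu_{g+1}/x_g)_a$ has norm at most $\|z\|/2$, because $x_g\ge2x_{g+1}$ and level $g+1$ is at least as large as level $g$. Divide the first inequality of~\eqref{eq:promote} by $x_g$ and average it within each level. Averaging does not increase a symmetric norm, and the $y_a$ in a level sum to at most the work of $\tau$ in that level. Thus $\|z\|\le\|z\|/2+2T+T$, so $\|z\|\le6T$. By the second inequality of~\eqref{eq:promote}, the cost is at most $7T\le42\cdot\cost(\sigma)$.
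\end{proof}

\subsection{The Mechanism}

\paragraph{Hosts.}
A machine \emph{fits} a virtual machine if its rounded speed is at least the virtual speed. For each side $b$, let $k_b\ge0$ be the smallest number such that the members of $V_b$ after the first $k_b$ can be matched to distinct fitting machines of $H_b$. For each $x$, the number of virtual machines of speed at least $x$ exceeds the number of machines in $H_b$ of rounded speed at least $x$ by at most $D$. Hall's theorem therefore gives $k_b\le D$.

On the active side $b$, the first machine of $S_b$ is the \emph{deputy}, and it hosts the first $k_b$ members of $V_b$. Then the machines of $H_b$ choose in order of index. Each takes the first remaining virtual machine that it fits, if there is one.

This procedure hosts all of $V_b$. Indeed, suppose the remaining virtual machines can be matched to the machines that have yet to choose, and machine $i$ takes $a$. The machine matched to $a$ also fits the partner of $i$, if any, so an exchange gives a matching that agrees with the choice of $i$.

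The announced speed is $t$ for the leader and $v_b$ for the deputy. For a host in $H_b$, it is the speed of its virtual machine. All other machines stay idle.

\paragraph{Reserves.}
A machine that becomes the leader gives up its virtual machines. To compensate it, we maintain sets of reserved jobs, all initially empty. Let $\beta=1176$. For each side $b$ and each $u\in U_b$, define
\[
R^b_u(j)=\beta\,(k_b+1)\,v_b\,E^b_u(j).
\]
Job $j$ joins $Z_0$ if currently $p(Z_0)<2p_j$. It joins $Z^b_u$ if it joins $Z_0$ or if currently $p(Z^b_u)<R^b_u(j-1)+p_j$.

\begin{lemma}\label{lem:reserve}
The reserves have the following properties.
\begin{enumerate}
\item[(a)] A job outside $Z_0$ is at most twice as large as some earlier job.
\item[(b)] At the end, $p(Z_0)\le3p_{\max}$ and $p(Z^b_u\setminus Z_0)\le3R^b_u(n)$.
\item[(c)] If a job set $X$ has $p(X\cap[j])\le R^b_u(j)$ for all $j$, then $p(X)\le p(Z^b_u)$.
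\end{enumerate}
\end{lemma}
\begin{proof}
Just after job $j$ joins $Z_0$, we have $p(Z_0)<3p_j$. So $p(Z_0)$ is always at most three times the largest size seen so far. This gives (a) and the first part of (b).

Suppose $j\notin Z_0$ joins $Z^b_u$. Just before it does, $2p_j\le p(Z_0)\le p(Z^b_u)<R^b_u(j-1)+p_j$. Hence $p_j<R^b_u(j-1)$, and just afterwards $p(Z^b_u)<3R^b_u(j-1)$. Taking the last such job proves (b).

For (c), we show $p(X\cap[j])\le p(Z^b_u\cap[j])$ by induction. If $j$ joins $Z^b_u$, the right side grows by $p_j$. Otherwise the right side is at least $R^b_u(j-1)+p_j\ge p(X\cap[j])$.
\end{proof}

\paragraph{Mechanism $\mathcal M_2$.}
Let $b$ be the active side and $\bar b$ the other side. If $t\notin U_b$, assign all jobs to the leader at no charge. Otherwise, let
\[
Z=Z_0\cup\bigcup_{u\in U_{\bar b},\ u\le t}Z^{\bar b}_u.
\]
For each $u\in U_b$, let $\tau_u$ be the schedule of Lemma~\ref{lem:track} on $(u,V_b)$ with reference $A^b_u$. Every job is given to all copies, all schedules $\tau_u$ and all reserves. Job $j$ is then assigned as follows.
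\begin{enumerate}
\item If $j\in Z$, it goes to the leader.
\item Otherwise, call $u\in U_b$ \emph{eligible} if $u\le t$ and $\tau_u$ places $j$ on the top, or if $u\ge t$ and $\tau_u$ does not. Note that $t$ is eligible. Job $j$ \emph{follows} the eligible $u$ that minimizes $\sqrt u\cdot E^b_u(j-1)$, with ties broken by $u$. If $\tau_u$ places $j$ on the top, it goes to the leader.
\item Otherwise, $j$ is passed to a single running instance of the rule of Lemma~\ref{lem:well} on $V_b$, and it goes to the host of the virtual machine that this rule selects. Its position in the reference schedule is its position in $\tau_u$.
\end{enumerate}
We call the schedule on $V_b$ built in Step 3 the \emph{virtual schedule}.

\begin{lemma}\label{lem:cost2}
Suppose $t\in U_b$. After any job $j$, the leader has received workload at most $28t\cdot E^b_t(j)$ in Step 2, and the virtual schedule costs at most $\beta E^b_t(j)$. In particular, each member of $V_b$ has workload at most $\beta v_bE^b_t(j)$.
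\end{lemma}
\begin{proof}
Let $j'\le j$ be the last job so far that follows $u$. As $j'\notin Z_0$, Lemmas~\ref{lem:reserve}(a) and~\ref{lem:track}(c) bound the cost of $\tau_u$ after $j'$ by
\[
8E^b_u(j'-1)\le8\sqrt{t/u}\cdot E^b_t(j'-1)\le8\sqrt{t/u}\cdot E^b_t(j).
\]
The leader receives only top jobs of indices $u\le t$ in Step 2. Index $u$ contributes workload at most $u$ times this bound, which is $8t\sqrt{u/t}\cdot E^b_t(j)$. The reference schedule of Step 3 is a union of parts of the $\tau_u$ with $u\ge t$. Since $8\sum_{d\ge0}2^{-d/2}<28$, the leader's workload from Step 2 is at most $28t\cdot E^b_t(j)$, and the reference schedule costs at most $28E^b_t(j)$. The lemma follows from Lemma~\ref{lem:well} and $42\cdot28=\beta$.
\end{proof}

\subsection{Dynamic Prices}

\begin{lemma}\label{lem:jobs}
For every outcome of the coins, there are prices on the machines, independent of the size of the next job, under which $\mathcal M_2$ sends that job to a machine of minimum completion time plus price.
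\end{lemma}
\begin{proof}
Assume $t\in U_b$, as otherwise only the leader is used. Fix the past and let $p_j$ increase. A job that is in $Z$ stays in $Z$. The ranking in Step 2 does not depend on $p_j$. By Lemma~\ref{lem:track}(a), each $\tau_u$ can switch to the top but not away from it. So the set of eligible indices that choose the top grows, and the set of other eligible indices shrinks. Hence the sizes sent to the leader form an upward-closed set.

For the other sizes, Lemma~\ref{lem:well}(a) selects current machines of faster and faster levels. The deputy hosts a prefix of $V_b$ and has announced speed $v_b\le t$. It follows that distinct machines $i_1,\dots,i_d$, of non-decreasing announced speeds, receive consecutive intervals of sizes. Let $\theta_1\le\dots\le\theta_{d-1}$ be the boundaries of these intervals.

Let $f_k(p)$ be the completion time of a job of size $p$ on $i_k$, plus the price of $i_k$. Choose the prices one after another so that $f_k(\theta_k)=f_{k+1}(\theta_k)$, and add a common constant to make them non-negative. All other machines have infinite price. The function $f_{k+1}-f_k$ is non-increasing and vanishes at $\theta_k$. Therefore $f_k$ is the minimum of these functions on the $k$-th interval.
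\end{proof}

\subsection{Monotonicity}

\begin{lemma}\label{lem:mono2}
For every outcome of the coins of $\mathcal M_2$, the workload of a machine is non-decreasing in its reported speed.
\end{lemma}
\begin{proof}
Suppose machine $i$ has positive workload and raises its report, so that $t$ becomes $t'\ge t$. Let $b$ be the side that was active before the raise. Machine $i$ was the leader, the deputy or a member of $H_b$, so stability applies. If $i$ receives all jobs after the raise, we are done. Assume that it does not. Then $t\in U_b$.

\emph{Case 1: $i$ is the leader before and after.} The active side is unchanged. So is $k_{\bar b}$, because $i$ already fitted every virtual machine. Hence the sets $Z^{\bar b}_u$ are unchanged, and $Z$ can only grow. In Step 2, the schedules $\tau_u$ and the ranking are unchanged. The set of eligible indices that choose the top grows, and the set of other eligible indices shrinks. So $i$ keeps all of its jobs.

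\emph{Case 2: $i$ becomes the leader.} Side $b$ is now inactive. Since $t\in U_b$ and $t\le t'$, machine $i$ now receives all of $Z^b_t$. Let $X$ be its old job set. If $i\in H_b$, then Lemma~\ref{lem:cost2} gives $p(X\cap[j])\le\beta v_bE^b_t(j)\le R^b_t(j)$, whatever the new value of $k_b$ is. If $i$ was the deputy, then $k_b$ is unchanged, and $p(X\cap[j])\le k_b\beta v_bE^b_t(j)\le R^b_t(j)$. In both cases Lemma~\ref{lem:reserve}(c) gives $p(X)\le p(Z^b_t)$.

\emph{Case 3: $i$ is the leader neither before nor after.} The leader and the reports of side $\bar b$ are unchanged. Hence so are $Z$ and the virtual schedule. If $i$ is the deputy, nothing changes. So let $i\in H_b$, and let $r$ be its old rounded speed. The number $k_b$ cannot increase.

If $k_b$ stays the same, the machines that choose before $i$ make the same choices. So $i$ takes either its old virtual machine or one of speed above $r$. If $k_b$ decreases, the new matching was infeasible before the raise, so $i$ must host a virtual machine of speed above $r$. Its old virtual machine had speed at most $r$. Since the virtual schedule is well-behaved, the workload of $i$ does not decrease.
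\end{proof}

\subsection{Competitive Ratio}

\begin{proof}[Proof of Theorem~\ref{th:both}]
Lemma~\ref{lem:jobs} gives truthfulness for jobs. A machine whose rounded speed is below that of all other machines receives no job: it is not the leader, it fits nothing if it is in $H_b$, and it is first in $S_b$ only if $V_b$ is empty. Hence Lemmas~\ref{lem:AT} and~\ref{lem:mono2} give truthfulness for machines.

If $t\notin U_b$, the cost is at most $16K\cdot\opt$ by Lemma~\ref{lem:sample}. Otherwise, we move the virtual schedule to its hosts by Lemma~\ref{lem:merge}, with $\kappa=D+1$ at the announced speeds. We then add the running time of the leader. Lemmas~\ref{lem:reserve}(b) and~\ref{lem:cost2} give
\[
\alg\le\big(\beta(D+1)+28\big)E^b_t(n)+\frac{3p_{\max}}t
+3\beta(D+1)\sum_{u\in U_{\bar b},\ u\le t}\frac{v_{\bar b}}t\,E^{\bar b}_u(n).
\]
We have $p_{\max}/t\le2\,\opt$. Condition on the four sets. By Lemma~\ref{lem:sample}, $\mathbb E[E^b_t(n)]\le8K\rho\cdot\opt$. For $u\le t$, the same lemma gives
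\[
\mathbb E[E^{\bar b}_u(n)]\le\rho\cdot\opt(u,V_{\bar b})\le\rho\cdot\frac tu\cdot\opt(t,V_{\bar b})\le\frac tu\cdot8K\rho\cdot\opt.
\]
Since $\sum_{u\in U_{\bar b}}v_{\bar b}/u\le2$, the conditional expectation of $\alg$ is $O(K(D+1)\rho)\cdot\opt$. By Lemma~\ref{lem:moments} and the Cauchy--Schwarz inequality, $\mathbb E[K(D+1)]=O(1)$.
\end{proof}

\section{Applications}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
For additive loads on related machines, there are deterministic online algorithms with ratio $O(1)$ for the makespan~\cite{AAFPW}, $O(1)$ for every $\ell_q$-norm~\cite[Theorem 2]{IKPS}, and $O(\sqrt{\log m})$ for every monotone symmetric norm~\cite[Theorem 3.1]{CIS}. Part 1 follows from Theorems~\ref{th:machines} and~\ref{th:both}.

For part 2 we use $\mathcal M_1$. A machine that speeds up keeps all of its jobs, so truthfulness holds for any measure of workload that is monotone under inclusion.

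\emph{Temporary jobs.} Jobs depart at times that are not known in advance. Let $c(X)$ be the largest total size of jobs of $X$ that are present together. This function is monotone and subadditive. The maximum is attained at an arrival, so $c(X)$ is known once $X$ has arrived. Slow-Fit is $O(1)$-competitive for $\max_ic(X_i)/s_i$~\cite{AKPPW}. We apply Theorem~\ref{th:machines}, passing departures to all copies.

\emph{Vector jobs.} Each job is a vector in $\mathbb R^d_{\ge0}$, and each machine has one speed for all coordinates. Let $c(X)$ be the largest coordinate of the sum of the vectors in $X$. This is monotone and subadditive, and there is an $O(\log d/\log\log d)$-competitive algorithm for the makespan~\cite[Theorem 1]{IKPS}.

\emph{Weighted completion time.} Jobs have weights and are assigned on arrival, and each machine orders its jobs optimally at the end. Let $f(X)$ be the minimum total weighted completion time of $X$ on one machine of speed $1$. It is monotone. For disjoint $X$ and $Y$, we can run $X$ on a fraction $\alpha$ of the machine and $Y$ on the rest. Running the jobs one at a time, in the resulting order of completion, delays none of them. Thus
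\[
f(X\cup Y)\le\inf_{0<\alpha<1}\Big(\frac{f(X)}\alpha+\frac{f(Y)}{1-\alpha}\Big)=\big(\sqrt{f(X)}+\sqrt{f(Y)}\big)^2,
\]
so $c=\sqrt f$ is subadditive. The objective $\sum_if(X_i)/s_i$ is the square of the $\ell_2$-cost for the load $c$ and the speeds $\sqrt{s_i}$. A deterministic greedy algorithm is $4$-competitive for this objective~\cite[Theorem 2]{GMUX}. We run $\mathcal M_1$ on the square roots of the reports, with $\rho=2$, which preserves monotonicity. As $A$ is deterministic, the bound~\eqref{eq:final} holds for every outcome. Squaring it and using $\mathbb E[K^4]=O(1)$ gives the claim.
\end{proof}

\section{Conclusion}

We have shown that, on related machines, universal truthfulness for machines costs only a constant factor in the expected competitive ratio. This holds for every monotone subadditive load and every monotone symmetric norm. For additive loads and announced speeds, the jobs can be made truthful at the same time, with well-behaved schedules as the link between the two sides.

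Both reductions rely on sampling, and we do not know whether reductions of the same generality can be deterministic. It would also be interesting to prove Theorem~\ref{th:both} without slowing down any machine, and to extend it to jobs whose private information has several dimensions.

\end{document}
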